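# How Many Steps Can Stepwise Selection in Decomposable Models Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the worst-case number of steps of stepwise selection in decomposable models, when edges may be both added and deleted and the search continues while some move improves the AIC or BIC score, compared exactly. We construct discrete data on $n$ variables for which *every* such search from the null model takes $2^{n^2/4-O(n)}$ steps, however it chooses among the improving moves. This is optimal up to the $O(n)$ term, since there are only $2^{n^2/4+O(n)}$ decomposable models.

We also determine the dependence on the sample size. For data with at most $N$ rows, where $N$ exceeds a fixed polynomial in $n$, the worst case is $\min(N,2^n)^{\Theta(n)}$ steps. In particular, polynomially many rows can force $n^{\Omega(n)}$ steps. In these data sets all variables but one are binary. If the sample size is unrestricted, the first bound holds for purely binary data as well.

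## 1 Introduction

Decomposable models are the undirected graphical models whose graphs are chordal. Their likelihoods have closed forms, and the effect of changing one edge can be computed from four marginal entropies. They are therefore often selected by a stepwise search, which adds or deletes one edge at a time and keeps the graph chordal [Edw95, Lau96].

Deshpande, Garofalakis and Jordan [DGJ01] showed how to maintain the edges eligible for addition in $O(n^2)$ time per step, with $O(n)$ new entropies per step. In their Section 5 they outline an extension, with the same time per step, to procedures that alternate between additions and deletions. Later work has continued to study the cost of a step [Iba08, PW15]. The two-way search has large-sample guarantees [AW08] and is used in current software [Lab26].

A search that only adds edges, or only deletes them, stops within $\binom n2$ steps, so fast steps give a fast procedure. We ask whether this conclusion extends to the two-way search. We show that it does not, even if steps cost constant time and are chosen with unlimited lookahead.

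We make two contributions. First, we construct data on which every improving path from the null model to a local optimum has length $2^{n^2/4-O(n)}$. To leading order in the exponent, this is the cost of listing all decomposable models. By comparison, dynamic programming finds a *globally* optimal model from the local scores in $O(4^n)$ operations [KNK14]. Second, we show that long searches need not come from large samples. With $N$ rows the worst case is $\min(N,2^n)^{\Theta(n)}$, once $N$ exceeds a fixed polynomial in $n$.

The closest earlier results concern general local search. Schäffer and Yannakakis [SY91] showed that several weighted problems have instances on which all improving paths from some starting point are exponentially long. Explicit long ascents have been built from long paths in the hypercube [HGD94], from counters [CCKW20], and most recently from valued constraints of pathwidth three [KV26]. We borrow the ideas of a long path and of a counter. Those constructions are free to choose their interactions and exponentially large weights. Here edges can interact only within cliques of a chordal graph, and the weights must be entropies of a data set. We know of no earlier superpolynomial lower bound on the number of steps for decomposable models.

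Our bounds assume that every positive gain counts as an improvement. This is necessary for a result with small samples. The total gain is at most $Nn\ln N$, so a search that demands a fixed minimum gain takes polynomially many steps in $n$ and $N$.

Section 2 states the results and proves the upper bounds. Section 3 describes a counter whose digits are vertex neighborhoods. Section 4 makes the search build this counter from the null model, and Section 5 realizes the resulting score by data. Section 6 concludes. Two longer proofs are in the appendices.

## 2 Bounds on the Number of Steps

A data set has $N$ rows and $n$ attributes, and attribute $v$ takes $d_v\ge2$ values. Let $H(A)$ be the empirical entropy of a set $A$ of attributes, in natural logarithms. For a chordal graph $\mathcal G$ with maximal cliques $C$ and junction tree separators $S$, put

$$H(\mathcal G)=\sum_C H(C)-\sum_S H(S),\qquad \dim(\mathcal G)=\sum_{T\neq\emptyset\text{ complete in }\mathcal G}\ \prod_{v\in T}(d_v-1).$$

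Up to a constant, $H(\mathcal G)$ is the KL divergence used in [DGJ01]. Deleting an edge never decreases it, so a two-way search needs a penalty. We use

$$\operatorname{score}(\mathcal G)=-N\,H(\mathcal G)-\kappa\dim(\mathcal G),$$

where $\kappa=1$ for AIC and $\kappa=\frac12\ln N$ for BIC. One of the two criteria is fixed throughout.

**Definition:** A *move* adds or deletes one edge. It is *eligible* if the resulting graph is chordal, and its *gain* is the change in score. A *run* starts at the null model (the graph with no edges) and makes eligible moves of positive gain until there are none.

Best-improvement search, first-improvement search, and alternating forward and backward phases all produce runs.

**Theorem 2.1** There is an absolute constant $c_0\geq 1$ with the following property. For all $n>w\ge15$ there is a data set on $n$ attributes, all but one binary, with at most $8^w n^{c_0}$ rows, on which every run has at least
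$$2^{(w-14)(n-w)}$$
steps and visits only models whose cliques have at most $w$ vertices.

The bound therefore also holds if the search is restricted to cliques of size at most $w$. The proof occupies Sections 3–5. The upper bounds follow by counting.

**Theorem 2.2** On any data set with $n$ attributes and $N$ rows, every run has $O(2^{n^2/4+n})$ steps, and at most $(8n^2N)^n$ steps.

**Proof:** A run never repeats a model. The proportion of labeled chordal graphs that split into a clique and an independent set tends to one [BRW85], and there are at most $2^n2^{n^2/4}$ such split graphs. This gives the first bound.

Adding an edge $(u,v)$ whose ends have common neighborhood $S$ gains
$$N\,I(u;v\mid S)-\kappa(d_u-1)(d_v-1)\prod_{s\in S}d_s,$$
where $I$ is conditional mutual information (see [DGJ01, Corollary 4.1]). We have $I(u;v\mid S)\le\min(d_u-1,\ln N)$. Under either criterion, a positive gain thus forces $2^{|S|}<2N$. Hence the largest clique size $\omega$ in a run satisfies $2^\omega\le8N$.

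The vertices of a chordal graph can be ordered so that the earlier neighbors of each vertex form a complete set. That set lies in one of the at most $n$ maximal cliques of the graph on the earlier vertices. So at most $n!\,(n2^\omega)^n\le(8n^2N)^n$ models can be visited. ∎

**Corollary 2.1** Consider the length of the shortest run, maximized over data sets with $n$ attributes.

1. The maximum is $2^{n^2/4+O(n)}$. For $n\ge16$, the lower bound $2^{\lfloor(n-14)^2/4\rfloor}$ holds with $2^{O(n)}$ rows.
2. For large $n$ and $N\ge n^{4c_0}$, the maximum over data sets with at most $N$ rows is $\min(N,2^n)^{\Theta(n)}$.

The same estimates hold for the longest run.

**Proof:** Theorem 2.2 gives the upper bounds. For the lower bounds, apply Theorem 2.1 with $w=\lfloor n/2\rfloor+7$ and with $w=\min(\lfloor\frac14\log_2N\rfloor,\lfloor n/2\rfloor)$, respectively. ∎

## 3 A Counter Made of Neighborhoods

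Fix $n>w\ge15$, and put $m=n-w$ and $B=2^{w-14}$. We build a counter with $m$ digits in base $B$.

Picture a clique $K$ on $w-2$ vertices, together with further vertices $x_1,\dots,x_m$. Digit $i$ is the set $A_i$ of neighbors of $x_i$ in $K$. Digits communicate through the edges $(x_i,x_{i+1})$. When such an edge is present, chordality forces one of $A_i,A_{i+1}$ to contain the other. Digits that were always joined could therefore store little information.

We instead join two digits only during a carry. The lower digit copies the neighborhood of the higher one, and the two then move in step until the higher one has crossed a small barrier. In this section we describe the mechanism in terms of sets alone.

**Definition:** A *configuration* consists of sets $A_1,\dots,A_m\subseteq K$ and a set of *links*, where link $i$ joins digits $i$ and $i+1$. We require linked digits to be *nested*: one of the two sets contains the other. A *transition* passes to another configuration by adding or removing one link, or one element of one $A_i$.

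Our objective will have the form

$$\Phi=\sum_{i=1}^m\beta_i(A_i)+\sum_{i:\ \text{link }i\text{ present}}\gamma_i(A_i\cap A_{i+1}).$$

A transition is *improving* if it increases $\Phi$.

### 3.1 States of a Digit

Divide $K$ into seven *control* vertices $h,a_0,b_0,c_0,a_1,b_1,c_1$ and a set $U$ of $w-9$ *data* vertices. (In this section $c_0$ names a vertex.) Fix $e\in U$.

The subsets of $U$ that contain $e$ form a cube of dimension $w-10$. Abbott and Katchalski [AK91] proved that the cube of dimension $t\geq 2$ has an induced cycle of length at least $\frac{77}{256}2^t$. Our cube therefore has an induced path on $4B$ vertices. By symmetry, we can choose in it an induced path

$$D_0,D_1,\dots,D_{3B}=\{e\}.$$

Let $\mathcal D=\{D_0,D_3,\dots,D_{3B-3}\}$. These are the $B$ values of a digit. Each of them properly contains $\{e\}$.

For $\sigma\in\{0,1\}$, *loop* $\sigma$ consists of the following eight sets, where $a,b,c$ stand for $a_\sigma,b_\sigma,c_\sigma$.

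| $p$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $Z^\sigma_p$ | $\{h\}$ | $\{h,a\}$ | $\{a\}$ | $\{a,b\}$ | $\{b\}$ | $\{b,c\}$ | $\{c\}$ | $\{c,h\}$ |

Two sets of a loop are nested iff they are equal or cyclically consecutive. For digit $i$ and $D\subseteq U$, write

$$R_p(D)=Z_p^{\,i\bmod2}\cup D,\qquad S_p(D)=Z_p^{\,(i+1)\bmod2}\cup D.$$

A digit receives carries on one loop and sends them on the other. Note that $S_p(D)$ for digit $i$ is the same set as $R_p(D)$ for digit $i+1$.

The *main path* $\Pi$ of a digit consists of three parts:

1. the set $S_7(D_0)$;
2. for $j=0,\dots,B-1$ in turn, the eleven sets
$$R_0(D_{3j}),R_1(D_{3j}),\dots,R_6(D_{3j}),\ R_6(D_{3j+1}),\ R_7(D_{3j+1}),\ R_7(D_{3j+2}),\ R_0(D_{3j+2});$$
3. the sets $R_0(\{e\}),\ S_1(\{e\}),\ S_2(\{e\})$.

The *states* of a digit are the sets on $\Pi$ and the sets in the following table, which also gives their values under $\beta_i$.

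| State | Range | $\beta_i$ |
|---|---|---|
| $\emptyset$ | | $0$ |
| $S_2(E)$ | $\{e\}\subsetneq E\subseteq U$ | $-\lvert E\rvert$ |
| $S_3(D),\ S_4(D),\ S_5(D)$ | $D\in\mathcal D$ | $1,\ 2,\ 3$ |
| $S_6(E)$ | $E\subseteq U$ | $w+4-\lvert E\mathbin\triangle D_0\rvert$ |

### 3.2 The Objective

We define $\beta_i$ on $\Pi$ by induction on $i$. Its first value is $w+5$. It increases by $1$ at each step of $\Pi$, with two exceptions when $i\ge2$:

- Each step $R_2(D)\to R_3(D)$, called a *gate*, changes it by $-1$.
- Each step $R_5(D)\to R_6(D)$ changes it by $\Gamma_{i-1}+1$.

Here $M_i=\beta_i(S_2(\{e\}))$ is the last value, and $\Gamma_i=M_i+2w+2$. Thus $M_1=11B+w+8$ and $M_{i+1}=M_1+B(M_i+2w)$. These numbers increase with $i$ and are at most $2^{O(n^2)}$. On sets that are not states, put $\beta_i=-10\,\Gamma_m$.

Let $\varepsilon=1/10$. With $a,b$ taken from loop $(i+1)\bmod2$, define

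$$\gamma_i(F)=\begin{cases}\Gamma_i&\text{if }b\in F,\\ M_i+2|E|&\text{if }F=\{a\}\cup E\text{ with }\{e\}\subsetneq E\subseteq U,\\ \varepsilon&\text{if }F=\{a,e\},\\ -\varepsilon&\text{otherwise.}\end{cases}$$

During a carry, digit $i$ gives up the value $M_i$ that it collected along $\Pi$. The link holds this value and then hands it to digit $i+1$, with a small gain at each stage. Digit $i$ is then free to climb $\Pi$ again.

The *initial* configuration has no links and every $A_i=\emptyset$. The *final* configuration has no links and every $A_i=S_2(\{e\})$. The following theorem is proved in Appendix A.

**Theorem 3.1** Suppose that a configuration is reached from the initial one by improving transitions.

1. Every $A_i$ is a state, and every transition from the configuration changes $\Phi$ by at least $\varepsilon$ in absolute value.
2. If the configuration is not final, it has an improving transition that either removes a link or results in pairwise disjoint links.
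3. If it is final, at least $B^m$ transitions have been made.

## 4 Building the Counter from the Null Model

We now turn $\Phi$ into a score on graphs. One extra vertex $g$ keeps the digits from using any part of $K$ that is not yet complete. Let $X=\{x_1,\dots,x_m\}$ and $W=K\cup X\cup\{g\}$, so that $|W|=n-1$. We write $\operatorname{ne}(v)$ for the set of neighbors of $v$.

**Definition:** A graph on $W$ is *permitted* if it is chordal and has no edge $(x_i,x_j)$ with $|i-j|\ge2$. Let $\mathcal F$ be the family of nonempty subsets of $W$ that contain no such pair.

**Theorem 4.1** There are real weights $\mu(T)$, $T\in\mathcal F$, with $1\le\sum_T|\mu(T)|\le2^{O(n^2)}$, for which
$$\Psi(\mathcal G)=\sum_{T\in\mathcal F\text{ complete in }\mathcal G}\mu(T)$$
has the following properties. Consider any sequence of moves through permitted graphs that starts at the null model and increases $\Psi$ at each step.

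1. Every graph visited has cliques of size at most $w-1$. Every move from it to a permitted graph changes $\Psi$ by at least $\varepsilon$ in absolute value.
2. If the sequence cannot be extended, it has at least $B^m$ steps.

**Proof:** By Möbius inversion, there are weights $\nu$ such that, for all $A\subseteq K$,
$$\beta_i(A)=\sum_{T\subseteq A}\nu(T+x_i),\qquad\gamma_i(A)=\sum_{T\subseteq A}\nu(T+x_i+x_{i+1}).$$
Set all other values of $\nu$ to zero, and let $\Lambda=1+\sum_T|\nu(T)|\le2^{O(n^2)}$. Write $v_0=g$ and $K=\{v_1,\dots,v_{w-2}\}$. Define

$$\begin{aligned}J(\mathcal G)={}&2\,\#\{i<j:\{v_i,v_{i+1},\dots,v_j\}\text{ is complete}\}-\#\{\text{edges }(v_i,v_j)\}+\#\{\text{edges }(g,x_i)\}\\&-\#\{\text{edges of }\mathcal G-g\text{ that meet }X\text{ and do not form a triangle with }g\},\\[4pt]
\Psi(\mathcal G)={}&\Lambda J(\mathcal G)+\sum_{T\subseteq\operatorname{ne}(g),\ T\text{ complete}}\nu(T).\end{aligned}$$

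Each term is a linear combination of indicators that members of $\mathcal F$ are complete. This defines $\mu$ and gives the upper bound on its size. The lower bound holds since $\mu(\{g,x_1\})=\Lambda$. If a move changes $J$, then $\Psi$ changes by at least $1$ in the same direction.

Call a permitted graph *orderly* if

- for every edge $(v_i,v_j)$ with $i<j$, the interval $\{v_i,\dots,v_j\}$ is complete, and
- every edge of $\mathcal G-g$ that meets $X$ forms a triangle with $g$.

In an orderly graph, $K\cap\operatorname{ne}(g)$ is complete and contains every set $A_i=K\cap\operatorname{ne}(x_i)$. If $x_i$ and $x_{i+1}$ are adjacent, then $A_i$ and $A_{i+1}$ are nested, since otherwise there is a chordless four-cycle. An orderly graph thus determines a configuration, whose links are the edges $(x_i,x_{i+1})$. Since $\beta_i(\emptyset)=0$, the sum involving $\nu$ equals $\Phi$.

The moves from an orderly graph to a permitted graph are of four kinds.

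- Adding $(v_i,v_j)$ increases $J$ if it completes the interval $\{v_i,\dots,v_j\}$, and decreases $J$ otherwise. Deleting $(v_i,v_j)$ decreases $J$.
- Adding $(g,x_i)$ increases $J$, and deleting it decreases $J$.
- Adding any other edge with an end outside $\operatorname{ne}(g)$ decreases $J$.
- Every remaining move changes an edge inside $\operatorname{ne}(g)$ that meets $X$. It preserves $J$ and orderliness, and it is a transition with the same gain.

The moves that increase $J$ preserve orderliness and leave the configuration unchanged. Hence the sequence stays among orderly graphs, and its configurations change by improving transitions from the initial one. A state has at most $w-7$ elements, so a clique that meets $X$ has at most $w-4$ vertices. Any other clique lies in $K+g$. Together with Theorem 3.1(1), this proves part 1.

Now suppose that the sequence cannot be extended. Every $x_i$ is adjacent to $g$, for otherwise it is isolated and $(g,x_i)$ can be added.

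The set $K+g$ is also complete. Otherwise, add a missing edge $(v_i,v_j)$ with $j-i>0$ minimal, which completes its interval and increases $J$. The new graph on $K+g$ has the perfect elimination order $v_{w-2},\dots,v_0$. The rest of the graph is glued to it along a complete set, so the whole graph remains chordal. This would extend the sequence.

Finally, suppose that the configuration is not final, and take the transition supplied by Theorem 3.1(2). We check that it preserves chordality.

- If it removes a link, the common neighbors of the two ends lie in the complete set $K+g$. The edge is then in exactly one maximal clique, so it can be deleted [Lau96].
- If it results in disjoint links, first eliminate from each linked pair a vertex with the smaller set. Then eliminate the rest of $X$, and then $K+g$. This is a perfect elimination order.

In either case the sequence could be extended. So the configuration is final, and Theorem 3.1(3) proves part 2. ∎

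## 5 Realizing the Score by Data

We use a standard identity, which underlies the linear representation of scores in [HLS10]. If $f(A)=\sum_{\emptyset\ne T\subseteq A}\eta(T)$ on the complete sets of a chordal graph, then

$$\sum_Cf(C)-\sum_Sf(S)=\sum_{T\ne\emptyset\text{ complete}}\eta(T).\tag{1}$$

Indeed, the maximal cliques containing $T$ form a subtree of the junction tree, and a tree has one more node than it has edges.

The attributes in $W$ take the values $\pm1$, and $\chi_T$ denotes the product of the attributes in $T$. Put $\delta=1/(4\sum_T|\mu(T)|)$.

### 5.1 Binary Data with Many Rows

**Theorem 5.1** Let $n>w\ge15$. For every sufficiently large $N$, there is a data set with $N$ rows on $n-1$ binary attributes on which every run has at least $2^{(w-14)(n-w)}$ steps.

**Proof:** Keep $n$ fixed and let $N\to\infty$. Consider the distribution
$$2^{-|W|}\Big(1+\sum_{T\in\mathcal F}\sqrt{2(\kappa+\delta\mu(T))/N}\;\chi_T\Big).$$
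Multiply it by $N$, and round each entry up or down so that the total is $N$. A second-order expansion of the entropy at the uniform distribution gives
$$-NH(A)=-N|A|\ln2+\sum_{T\subseteq A,\ T\in\mathcal F}(\kappa+\delta\mu(T))+O(\kappa^{3/2}N^{-1/2}).$$
By (1), the score is a constant plus
$$\delta\Psi(\mathcal G)-\kappa\,\#\{\text{nonempty complete sets outside }\mathcal F\}+o(1).$$
Thus adding $(x_i,x_j)$ with $|i-j|\ge2$ has negative gain. By Theorem 4.1(1), every other eligible move from a visited graph has a gain of the same sign as under $\Psi$. Now apply Theorem 4.1(2). ∎

### 5.2 Data with Few Rows

The weights $\mu(T)$ must be reproduced to $O(n^2)$ bits. To obtain this precision from small counts, we add up the entropies of many small tables. For a positive integer $Y$, let

$$\psi(k)=k\ln\frac kY+(2Y-k)\ln\frac{2Y-k}Y,\qquad 0<k<2Y.$$

A coin with probability $k/(2Y)$ of heads has entropy $\ln2-\psi(k)/(2Y)$. The next lemma is proved in Appendix B.

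**Lemma 5.1** Let $P$ be a sufficiently large integer, and let $Y=P^{24}$. Every real $\tau\ge Y^3$ is within $2^{-P}$ of a sum of at most $4\tau/Y$ terms $\psi(k)$ with $k\in\{1,\dots,Y\}$, repetitions allowed.

**Proof of Theorem 2.1:** We construct the data, compute the score, and then compare its runs with those of $\Psi$.

*A base array.* We use the usual polynomial construction of five-wise independent variables [Jof74]. Take a field of order $2^\ell$ with $n\le2^\ell<2n$, distinct elements $z_1,\dots,z_m$ of it, and a nonzero linear map $t$ from it to $\mathbb F_2$. Form one row for each polynomial $f$ of degree at most four and each sign pattern on $K+g$, setting $x_i=(-1)^{t(f(z_i))}$.

This array has $Q=2^{w-1+5\ell}\le2^{w+4}n^5$ rows, and $|\mathcal F|\le2^wm\le Q$. On it, $\chi_T$ has mean zero whenever $T\ne\emptyset$ and $|T\cap X|\le5$.

*Blocks.* For $T\in\mathcal F$, the *block* $(T,k)$ contains $k$ copies of each row with $\chi_T=1$ and $2Y-k$ copies of each other row. It has $QY$ rows.

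Let $A\subseteq W$ with $|A\cap X|\le3$. For nonempty $T'\subseteq A$, the set $T\mathbin\triangle T'$ has at most five members in $X$. So the mean of $\chi_{T'}$ on the block is $k/Y-1$ if $T'=T$, and zero otherwise. The entropy of $A$ on the block is therefore
$$|A|\ln2-\mathbf 1[T\subseteq A]\,\frac{\psi(k)}{2Y}.$$

*The data.* For each $T\in\mathcal F$, we take $QY^3$ pairs of blocks $(T,k_{T,j})$ and $(T,2Y-k_{T,j})$. The integers $k_{T,j}\in\{1,\dots,Y\}$ are chosen below. The last attribute, $r$, records which block a row belongs to. Hence
$$d_r=2|\mathcal F|QY^3,\qquad N=d_rQY\le2Q^3Y^4.$$
In particular, $N$ and $\kappa$ do not depend on the $k_{T,j}$.

Put $\lambda(T)=Q\sum_j\psi(k_{T,j})$ for $T\in\mathcal F$, and $\lambda(T)=0$ otherwise. If $r$ is ignored, the two blocks of a pair form $2Y$ copies of the base array. So for $A$ as above,
$$NH(A)=N|A|\ln2,\qquad NH(A+r)=N\ln d_r+N|A|\ln2-\sum_{T\subseteq A}\lambda(T).$$
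Let $\mathcal G$ be a chordal graph on $W+r$ whose cliques contain at most three members of $X$. By (1), its score is a constant plus

$$\sum_{\substack{\emptyset\ne T\subseteq\operatorname{ne}(r)\\T\text{ complete}}}\big(\lambda(T)-d_r\kappa\big)\;-\;\kappa\,\#\{T\subseteq W\text{ complete}:T\not\subseteq\operatorname{ne}(r)\}.\tag{2}$$

*Choice of the counts.* Let $P$ be a sufficiently large constant multiple of $n^2$, and let $Y=P^{24}$. Then
$$Q^22^{-P}\le\delta\varepsilon/2,\qquad 1\le\kappa\le Y/12,\qquad N\le8^wn^{c_0}$$
for an absolute constant $c_0$. The number $\tau_T=(d_r\kappa+\delta\mu(T))/Q$ lies between $Y^3$ and $3QY^3\kappa$. Lemma 5.1 approximates it with at most $12QY^2\kappa\le QY^3$ terms, and we pad with terms $\psi(Y)=0$. This defines the $k_{T,j}$. Writing $\mu'(T)=\lambda(T)-d_r\kappa$, we obtain

$$\sum_{T\in\mathcal F}|\mu'(T)-\delta\mu(T)|\le\delta\varepsilon/2,\qquad\sum_{T\in\mathcal F}|\mu'(T)|\le\tfrac12.\tag{3}$$

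*The runs.* We claim that throughout a run, every vertex of $W$ outside $\operatorname{ne}(r)$ is isolated, and the successive distinct graphs $\mathcal G-r$ form a sequence as in Theorem 4.1. Suppose that this holds so far. After one more move, each clique has at most three members in $X$, so (2) applies. The possible moves are as follows.

- Adding $(r,v)$ is eligible, since $v$ is isolated. It gains $\kappa+\mu'(\{v\})>0$.
- Deleting $(r,v)$ loses $\kappa+\mu'(T)>0$ for each complete $T\subseteq W$ containing $v$.
- Adding an edge within $W$ that has an end outside $\operatorname{ne}(r)$ loses $\kappa$.
- Adding $(x_i,x_j)$ inside $\operatorname{ne}(r)$, with $|i-j|\ge2$, loses at least $d_r\kappa$.
- Any other move changes an edge inside $\operatorname{ne}(r)$. Since $r$ is adjacent to every nonisolated vertex of $W$, the move is eligible iff it leaves $\mathcal G-r$ permitted. By (3), its gain is within $\delta\varepsilon/2$ of $\delta$ times the change in $\Psi(\mathcal G-r)$. By Theorem 4.1(1), the two have the same sign.

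This proves the claim, and it shows that all cliques have at most $w$ vertices. At the end of a run, the first case shows that $\operatorname{ne}(r)=W$. The last case then shows that the sequence of graphs $\mathcal G-r$ cannot be extended. By Theorem 4.1(2), the run has at least $B^m=2^{(w-14)(n-w)}$ steps. ∎

## 6 Conclusions

The data structures of [DGJ01] make each step of stepwise selection efficient. We have shown that no improvement to them, and no better choice among improving moves, can make the exact two-way procedure efficient in the worst case. Under AIC or BIC, allowing both directions raises the number of steps from at most $\binom n2$ to $2^{n^2/4+O(n)}$. For polynomial sample sizes of sufficiently high degree, the worst case is $n^{\Theta(n)}$.

These bounds concern searches that follow improving single-edge moves. They do not rule out finding a local optimum quickly by other means. Our small data sets use one attribute with many values, and we have not tried to optimize the exponent $c_0$. We leave open whether the same dependence on $N$ holds for purely binary data.

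## A Proof of Theorem 3.1

### A.1 Adjacent States

**Lemma A.1** Two states of a digit differ in exactly one element iff they form one of the following pairs:

1. consecutive states of $\Pi$;
2. $S_2(E),S_2(E')$ or $S_6(E),S_6(E')$, where $|E\mathbin\triangle E'|=1$;
3. $S_p(D),S_{p+1}(D)$, where $2\le p\le5$ and $D\in\mathcal D$;
4. $\emptyset,S_6(\emptyset)$ or $S_6(D_0),S_7(D_0)$.

**Proof:** Two such states agree in their control parts or in their data parts.

Suppose that the control parts agree. Apart from the states $S_2$ and $S_6$, the data parts lie on the induced path $D_0,\dots,D_{3B}$, so their indices are consecutive. This happens only for $R_6$ with indices $3j,3j+1$, for $R_7$ with $3j+1,3j+2$, and for $R_0$ with $3j+2,3j+3$. All of these are steps of $\Pi$.

Suppose that the data parts agree. Apart from the pair $\emptyset,S_6(\emptyset)$, the control parts are consecutive on a loop. The data parts that they share are as follows.

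| Positions | Shared data parts |
|---|---|
| $R_p,R_{p+1}$ ($0\le p\le5$) and $S_p,S_{p+1}$ ($2\le p\le5$) | members of $\mathcal D$ |
| $R_6,R_7$ | $D_{3j+1}$ |
| $R_7,R_0$ | $D_{3j+2}$ |
| $R_0,S_1$ and $S_1,S_2$ | $\{e\}$ |
| $S_6,S_7$ and $S_7,R_0$ | $D_0$ |

These give exactly the remaining pairs in the list. ∎

On each of these pairs, the values of $\beta_i$ differ by a nonzero integer.

### A.2 An Invariant

When we discuss a link, $a$ and $b$ refer to the loop on which its lower digit sends.

**Definition:** A digit is *sending* if its state is $S_2(E)$ with $E\ne\{e\}$, or $S_3(D)$, or $S_4(D)$. A digit $i\ge2$ is *receiving* if its state is $R_3(D)$, $R_4(D)$ or $R_5(D)$. Link $i$ is *engaged* if it is present and, for some $D\in\mathcal D$, the pair $(A_i,A_{i+1})$ has one of the following forms:

- **(I)** $(S_2(E),R_q(D))$ with $q\in\{1,2\}$ and $\{e\}\subsetneq E\subseteq D$;
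- **(II)** $(S_p(D),R_q(D))$ with $3\le p\le5$, $2\le q\le5$ and $|p-q|\le1$.

A configuration is *good* if every $A_i$ is a state, link $i$ is engaged whenever digit $i$ is sending, and link $i-1$ is engaged whenever digit $i$ is receiving. Links $0$ and $m$ are regarded as always absent.

A digit lies on at most one engaged link. We also use the following observation about states:

$$\text{If digit }i\text{ is not sending and digit }i+1\text{ is not receiving, then }\gamma_i(A_i\cap A_{i+1})=\pm\varepsilon.\tag{4}$$

Indeed, in this case $b\notin A_{i+1}$, and if $a\in A_i$ then the data part of $A_i$ is $\{e\}$.

**Lemma A.2** From a good configuration, every transition has gain at least $\varepsilon$ in absolute value. Every improving transition leads to a good configuration and obeys the following rules.

1. A digit enters $\Pi$ only at its first state, moves along it only forward, and leaves it only from its last state.
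2. Link $i$ becomes engaged only when digit $i$ leaves $\Pi$.
3. Digit $i+1$ crosses a gate only while link $i$ is engaged. The engagement ends when that digit reaches the next state $R_6(D)$.

**Proof:** Removing an engaged link $i$ loses at least $M_i$. By (4), any other change of a link has gain $\pm\varepsilon$. It preserves goodness and creates no engaged link. Moving a digit to a set that is not a state has gain at most $-10\Gamma_m+w+2(\Gamma_m+\varepsilon)<-1$.

It remains to consider the moves between states listed in Lemma A.1. The gains below omit the terms $\pm\varepsilon$, which total at most $4\varepsilon$. Each stated gain is a nonzero integer, so the omitted terms do not affect its sign and leave its absolute value above $\varepsilon$.

*Case 1: Digit $i$ moves and lies on no engaged link.* It is then neither sending nor receiving. If that remains true after the move, (4) shows that the gain is the change in $\beta_i$. Goodness is preserved. The move does not cross a gate, so on $\Pi$ it is improving only in the forward direction. Also, $S_7(D_0)\to S_6(D_0)$ is not improving.

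Four moves make the digit sending or receiving.

- $S_2(\{e\})\to S_2(\{e,v\})$. Here $\beta_i$ falls by $M_i+2$. Suppose that link $i$ is present and the new intersection is $\{a,e,v\}$. Digit $i+1$ is not receiving, so its state is $R_1(D)$ or $R_2(D)$ with $v\in D$. The gain is $2$, and the link becomes engaged in form (I). In every other case the link contributes at most a term $\pm\varepsilon$ after the move, and the gain is $-M_i-2$.
- $S_5(D)\to S_4(D)$. The intersection with $A_{i+1}$ contains neither $a$ nor $b$. The gain is $-1$.
- $R_2(D)\to R_3(D)$, with $i\ge2$. Suppose that link $i-1$ is present. Digit $i-1$ is not sending. Its state is nested with $R_2(D)$, so it is not of the form $S_5(D')$. Hence $b\notin A_{i-1}$, and the intersection does not change. With or without the link, the gain is $-1$.
- $R_6(D)\to R_5(D)$, with $i\ge2$. Here $\beta_i$ falls by $\Gamma_{i-1}+1$, and link $i-1$ supplies at most $\Gamma_{i-1}$. The gain is at most $-1$.

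In the remaining cases the moving digit lies on an engaged link $i$. Its other link satisfies the hypothesis of (4) before and after the move.

*Case 2: The link has form (I).* The lower digit has the following moves.

- Adding a vertex of $D\setminus E$ gains $1$ and preserves form (I).
- Adding a data vertex outside $D$, if nestedness allows it, gains $-1$.
- Deleting a vertex of $E\setminus\{e\}$ gains $-1$, or $-2$ if $|E|=2$.
- Moving to $S_3(E)$ preserves nestedness only if $q=2$ and $E=D$. It then gains $|D|+1$ and gives form (II) with $(p,q)=(3,2)$.

The upper digit cannot move to $R_0(D)$, by nestedness. Its other moves leave the intersection unchanged. The move $R_1(D)\to R_2(D)$ gains $1$ and preserves form (I). Both moves out of $R_2(D)$ gain $-1$.

*Case 3: The link has form (II).* A move changes $p$ or $q$ by one, and nestedness requires that $|p-q|\le1$ still hold.

- The move $(3,2)\to(2,2)$ reverses an improving move of Case 2, so it has negative gain.
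- The move $(3,2)\to(3,3)$ crosses the gate and gains $-1+\Gamma_i-M_i-2|D|\ge1$. Its reverse has negative gain.
- The move $(3,3)\to(2,3)$ decreases both $\beta_i$ and $\gamma_i$.
- While $3\le p,q\le5$, we have $\gamma_i=\Gamma_i$. Within this range, increasing $p$ or $q$ gains $1$, and decreasing either gains $-1$.
- The move $(5,5)\to(6,5)$ gains $1-\Gamma_i<0$.
- The move $(5,5)\to(5,6)$ gains $(\Gamma_i+1)-\Gamma_i=1$ and ends the engagement. Digit $i$ is now in $S_5(D)$ and digit $i+1$ is in $R_6(D)$. Neither is sending or receiving, so the configuration is good.

These cases cover all transitions, and the improving ones obey rules 1–3. ∎

The initial configuration is good, so Lemma A.2 proves Theorem 3.1(1).

### A.3 Progress and Length

**Proof of Theorem 3.1(2):** Take a good configuration that is not final. If some link contributes $-\varepsilon$, remove it.

Otherwise, by (4), each link present is either engaged or has intersection $\{a,e\}$. In the latter case the upper digit is in $R_1(D)$ or $R_2(D)$, and nestedness forces the lower digit to be in $S_2(\{e\})$. So the lower end of every link is in one of $S_2,\dots,S_5$, and the upper end is in one of $R_1,\dots,R_5$. The links are therefore pairwise disjoint.

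If there is a link, one of its ends has an improving move.

- If the link is not engaged, the lower digit adds a vertex of $D\setminus\{e\}$.
- In form (I) with $q=1$, the upper digit advances.
- In form (I) with $q=2$, the lower digit adds a vertex of $D\setminus E$, or moves to $S_3(D)$ if $E=D$.
- In form (II), the smaller of $p$ and $q$ increases, and $q$ increases if they are equal.

Suppose that there are no links. Then no digit is sending or receiving. Each digit has an adjacent state with larger $\beta_i$, unless it is in $S_2(\{e\})$, or $i\ge2$ and it is in some $R_2(D)$. We may assume that all digits are in these states, so that digit $1$ is in $S_2(\{e\})$. Since the configuration is not final, some $i$ has $A_i=S_2(\{e\})$ and $A_{i+1}=R_2(D)$. Adding link $i$ gains $\varepsilon$. ∎

**Proof of Theorem 3.1(3):** Let $t_i$ be the number of complete traversals of $\Pi$ by digit $i$. By rule 1, $t_m\ge1$. Digit $i+1$ crosses at least $Bt_{i+1}$ gates. By rule 3, each crossing belongs to a different engagement of link $i$. By rules 1 and 2, each engagement follows a new complete traversal by digit $i$. Hence $t_i\ge Bt_{i+1}$, and so $t_1\ge B^{m-1}$. Each traversal takes more than $B$ transitions. ∎

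## B Proof of Lemma 5.1

Put $L=P^3$, so that $Y=L^8$. Let $\|x\|$ be the distance from $x$ to the nearest integer. For $1\le x\le Y$ we have

$$0\le\psi(x)\le2Y,\qquad\psi''(x)=\frac1x+\frac1{2Y-x},\qquad|\psi^{(P)}(x)|\le\frac{2(P-2)!}{x^{P-1}}.$$

We first show that the numbers $\psi(k)$ do not all lie near a common lattice. This step begins with the classical pigeonhole argument for the Prouhet–Tarry–Escott problem. We then follow the standard Fourier proof of Kronecker's approximation theorem.

**Lemma B.1** Let $P$ be sufficiently large. For every real $\theta\in[1,8^P]$, some $k\in\{1,\dots,Y\}$ satisfies $\|\theta\psi(k)\|\ge1/(2L)$.

**Proof:** Suppose not, and let $a_k$ be the integer nearest to $\theta\psi(k)$.

*A recurrence.* To each subset of $\{0,\dots,L-1\}$, assign its power sums of degrees $0,\dots,P-1$. There are at most $(L^P+1)^P<2^L$ possible vectors, so two subsets share one. Their difference gives a nonzero polynomial $C(z)=\sum_jc_jz^j$ of degree less than $L$, with coefficients in $\{-1,0,1\}$, such that $\sum_jc_jf(j)=0$ for every polynomial $f$ of degree less than $P$. After dividing by a power of $z$, we may assume that $C(0)\ne0$.

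For integers $1\le v\le L$ and $L^3\le k\le Y-L^2$, Taylor's theorem gives
$$\Big|\sum_jc_j\psi(k+vj)\Big|\le L\cdot\frac{(L^2)^P}{P!}\cdot\frac{2(P-2)!}{L^{3(P-1)}}\le L^{4-P}.$$
Since $8^PL^{4-P}<\frac12$, the integer $\sum_jc_ja_{k+vj}$ has absolute value less than $1$. Hence

$$\sum_jc_ja_{k+vj}=0.\tag{5}$$

*Its characteristic roots.* Taking $v=1$ in (5) shows that
$$a_k=\sum_\zeta p_\zeta(k)\zeta^k\qquad(L^3\le k\le Y-L^2).$$
Here $\zeta$ ranges over some of the roots of $C$, and $p_\zeta$ is a nonzero polynomial whose degree is less than the multiplicity of $\zeta$.

Substitute this expression into the left side of (5), for any $v\le L$. The resulting sequence satisfies the recurrence with characteristic polynomial $C$ and vanishes at $L$ consecutive integers. It therefore vanishes identically. Its coefficient of $k^{\deg p_\zeta}\zeta^k$ is a nonzero multiple of $C(\zeta^v)$. So $\zeta,\zeta^2,\dots,\zeta^L$ are all roots of $C$. They cannot be distinct, and hence $\zeta$ is a root of unity of order less than $L$.

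*Averaging.* Define $\pi_t$ by
$$\sum_t\pi_tz^t=\prod_{v=1}^L\Big(\frac{1+z+\dots+z^{v-1}}v\Big)^L.$$
The $\pi_t$ are nonnegative, sum to one, and vanish for $t>L^3$. Every $\zeta\ne1$ above is a root of this product with multiplicity at least $L$. So on the integers of $I=[L^3,\,L^3+Y/2]$, the average $\sum_t\pi_ta_{k+t}$ agrees with a real polynomial $p(k)$ of degree less than $L$. At these integers,

$$\Big|p(k)-\theta\sum_t\pi_t\psi(k+t)\Big|\le\tfrac12,\tag{6}$$

and in particular $|p(k)|\le3\theta Y$.

Markov's inequality for polynomials gives $\max_I|f'|\le(4L^2/Y)\max_I|f|$ whenever $\deg f\le L$. Every point of $I$ is within $\frac12$ of an integer of $I$, and $4L^2/Y\le1$. It follows that $\max_I|p|\le6\theta Y$. Two more applications give $\max_I|p''|\le96\,\theta L^{-4}$. Therefore
$$p(L^3)-2p(2L^3)+p(3L^3)\le96\,\theta L^2.$$
On the other hand, $\psi''\ge1/(4L^3)$ on $[L^3,4L^3]$. By (6), the same second difference is at least $\theta L^3/4-2$. For large $L$ this is a contradiction. ∎

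**Proof of Lemma 5.1:** Let $\xi_1,\dots,\xi_Y$ be independent binomial variables with parameters $2L^3$ and $\frac12$. Put
$$\Sigma=L^3\sum_{k=1}^Y\psi(k),\qquad Z=\sum_{k=1}^Y\xi_k\psi(k)-\Sigma.$$
Then $|Z|\le\Sigma\le Y^3$ and $\sum_k\xi_k\le Y^2$. The variable $Z$ is symmetric, and
$$\varphi(\theta)=\mathbb E\cos(2\pi\theta Z)=\prod_{k=1}^Y\cos^{2L^3}\!\big(\pi\theta\psi(k)\big)\ge0.$$
We have $\varphi(\theta)\ge\frac12$ for $|\theta|\le1/(6Y^3)$. Lemma B.1 and the inequality $|\cos\pi x|\le\exp(-4\|x\|^2)$ give $\varphi(\theta)\le\exp(-2L)$ for $1\le|\theta|\le8^P$.

Let $\eta=2^{-P}$ and $f(x)=\max(0,1-|x|/\eta)$. The Fourier transform
$$\hat f(\theta)=\frac{\sin^2(\pi\eta\theta)}{\pi^2\eta\,\theta^2}$$
is nonnegative, has integral one, and is at least $\eta/2$ on $[-1,1]$. Let $|y|\le\frac16$, so that $\cos(2\pi\theta y)\ge\frac12$ on $[-1,1]$. Splitting the integral at $|\theta|=1$ and $|\theta|=8^P$, we obtain for large $P$
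$$\mathbb Ef(Z-y)=\int\hat f(\theta)\varphi(\theta)\cos(2\pi\theta y)\,d\theta\ \ge\ \frac{2^{-P}}{24Y^3}-\exp(-2L)-4^{-P}>0.$$
Some outcome thus has $|Z-y|<2^{-P}$. In other words, $\Sigma+y$ is within $2^{-P}$ of a sum of at most $Y^2$ terms $\psi(k)$.

Finally, let $\tau\ge Y^3$. For large $Y$ we have $Y\le\psi(1)\le2Y$ and $1/Y\le\psi(Y-1)\le2/Y$. From $\tau-\Sigma\ge0$, subtract as many copies of $\psi(1)$ as possible, and then as many copies of $\psi(Y-1)$ as possible. This uses at most $\tau/Y+2Y^2$ terms and leaves a remainder $y\in[0,\frac16]$. Adding the approximation to $\Sigma+y$ gives at most $\tau/Y+3Y^2\le4\tau/Y$ terms in all. ∎
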